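# Generalization by Rounding for Nearest Neighbor Search

Claude

*Autonomous unpublished manuscript*

## Abstract

How much probability theory is needed to show that a learned nearest neighbor (NN) data structure generalizes? Cayton and Dasgupta obtained their bound for rectilinear cell structures from a general uniform convergence theorem. We show that Hoeffding's inequality and a union bound are enough. The proof gives each cell boundary a weight and rounds it down to an integer. It uses no symmetrization, Rademacher averages or bounded differences inequality, and it improves the leading constant by a factor of four. The same argument proves their bound for KD-trees. For completeness, we also prove their bound for learned projections, by a known method.

## 1 Introduction

An NN data structure stores a database of $n$ points and, given a query, selects a subset of them to examine. Cayton and Dasgupta [1] proposed choosing the structure to suit $m$ sample queries. Their main theorem [1, Theorem 3] concerns the grids used in locality sensitive hashing. It says that, uniformly over grids with $K$ boundaries along fixed directions, the cost on the sample is within $O(\sqrt{K\log(m+n)/m})$ of the expected cost.

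Their proof counts the ways a grid can divide the database and the sample. That count is easy, but it groups the grids in a way that depends on the sample, so a union bound does not apply directly. This difficulty is handled by a quoted uniform convergence theorem.

We avoid the difficulty by grouping the grids before the sample is drawn:

> For each boundary, add the number of database points on its left to the *expected* number of sample queries on its left, and round down.

There are at most $(m+n+1)^K$ possible lists of rounded values. All grids with the same list give identical answers outside one set of queries of probability at most $K/m$. Two applications of Hoeffding's inequality per list then finish the proof.

Is any generality lost? No: the query distribution and database are arbitrary, and atoms and ties need no separate treatment. We keep the numbering of [1] for Theorems 3–5 and use none of that paper's results.

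## 2 Related work

Learning search structures from queries has recently drawn renewed attention. Khanna, Padaki and Waingarten [2] give algorithms that compete with halfspace trees. Ives et al. [3] prove generalization bounds for assigning database points to lists. In their setting the routing of queries is fixed, so the class is finite from the start. Here the boundaries move continuously and the routing moves with them.

The theorem quoted in [1] comes from the survey [4]. Its standard proof has three parts: the bounded differences inequality, symmetrization with a ghost sample and random signs, and a maximal inequality for finite classes. Ghost samples go back to Vapnik and Chervonenkis [5]. The shortest general proofs we know dispense with bounded differences by applying Jensen's inequality to an exponential moment; see Catoni [6] and, for a recent treatment, Portier [7]. Enlarging the ghost sample improves the constants [6, 8]. These proofs still introduce auxiliary samples and condition on them. We write out such a proof for Theorem 4, where it can be compared with our proof of Theorem 3.

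The closest earlier idea is *bracketing*. It underlies the quantile proof of the Glivenko–Cantelli theorem and was developed by Blum [9] and DeHardt [10]; see [11, Section 2.4]. Theorem 1 below is a special case of this classical principle. Our contribution is the choice of brackets: a single rounding fixes the partition of the database exactly and the routing of queries almost exactly. We know of no earlier proof of the bounds of [1] along these lines.[^1]

## 3 Learning framework

Fix a database $X\subset\mathbb R^D$ of $n\ge1$ points. A data structure is a map $f:\mathbb R^D\to2^X$, where $f(q)$ is the set of points examined on query $q$. The costs considered in [1] are the following.

- $\mathrm{size}_f(q)=|f(q)|/n$.
- $\mathrm{miss}_f(q)=|\Gamma_k(q)\setminus f(q)|/k$, where $\Gamma_k(q)$ is the set of $k$ nearest neighbors of $q$, with ties broken in a fixed order.
- $\epsilon\mathrm{miss}_f(q)$, the indicator that $f(q)$ has no point within distance $(1+\epsilon)\,\mathrm{dist}(q,X)$ of $q$.

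Each has the form $\ell_f(q)=\ell(q,f(q))$ for a Borel function $\ell$ with values in $[0,1]$. We fix any such $\ell$, so our results apply to all three.

The sample queries $q_1,\dots,q_m$ are independent draws from an arbitrary distribution $\mathcal D$. Write $\mathbb Eg$ for the mean of $g$ under $\mathcal D$ and $\widehat{\mathbb E}g=\frac1m\sum_i g(q_i)$. For a class $\mathcal F$ of data structures, the quantity to bound is

$$\Delta=\sup_{f\in\mathcal F}\left|\mathbb E\ell_f-\widehat{\mathbb E}\ell_f\right|\le 1.$$

Throughout, $0<\delta<1$ and logarithms are natural.

We use Hoeffding's inequality [12].[^2] If $Y$ is the average of $m$ independent $[0,1]$-valued variables, then

$$\mathbb E e^{\lambda(Y-\mathbb EY)}\le e^{\lambda^2/(8m)}\qquad(\lambda\in\mathbb R),\tag{1}$$

and for $t>0$ each of the events $Y>\mathbb EY+t$ and $Y<\mathbb EY-t$ has probability at most $e^{-2mt^2}$.

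## 4 Generalization theory

We begin with the union bound.

**Theorem 1.** *Suppose $\mathcal F$ is divided, before sampling, into at most $N$ types. Suppose each type has a set $S$ with $\mathcal D(S)\le\gamma$ outside of which all its members agree. Then with probability at least $1-\delta$,*

$$\Delta\le\gamma+t,\qquad\text{where } t=\sqrt{\frac{\log(2N/\delta)}{2m}}.$$

*Proof.* For each type, let $g$ equal the common cost outside $S$ and $0$ on $S$. Every $f$ of that type satisfies $0\le g\le\ell_f\le g+\mathbf 1_S\le1$. By Hoeffding's inequality, except with probability $2Ne^{-2mt^2}=\delta$, all types satisfy

$$\widehat{\mathbb E}g\ge\mathbb Eg-t\qquad\text{and}\qquad\widehat{\mathbb E}(g+\mathbf 1_S)\le\mathbb Eg+\gamma+t.$$

Then $\mathbb E\ell_f$ lies in the interval $[\mathbb Eg,\ \mathbb Eg+\gamma]$, and $\widehat{\mathbb E}\ell_f$ lies within $t$ of that interval. $\square$

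The grids in the main theorem are defined as follows.

**Definition 2** ([1]). *Let $u_1,\dots,u_d\in\mathbb R^D$. For each $i$, divide the line into $B$ intervals, numbered from left to right, and let $h_i(y)$ be the number of the interval containing $y$. The resulting $(u_1,\dots,u_d,B)$-rectilinear cell structure (RCS) places $z$ in the cell $(h_1(z\cdot u_1),\dots,h_d(z\cdot u_d))$. It answers a query with the database points in the query's cell.*

An RCS has $K=d(B-1)$ *cuts*

$$H_{ij}=\{z:h_i(z\cdot u_i)\le j\},\qquad 1\le i\le d,\quad 1\le j<B.$$

Two points share a cell exactly when they belong to the same cuts.

**Theorem 3.** *Fix $u_1,\dots,u_d$ and $B$, and let $\mathcal F$ be the class of all $(u_1,\dots,u_d,B)$-RCSs. With probability at least $1-\delta$,*

$$\Delta\le\frac Km+\sqrt{\frac{K\log(m+n+1)+\log(2/\delta)}{2m}},\tag{2}$$

*and consequently*

$$\Delta\le2\sqrt{\frac{2d(B-1)\log(m+n)}{m}}+\sqrt{\frac{\log(2/\delta)}m}.\tag{3}$$

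*Proof.* Define the weight of a set $A$ by

$$w(A)=|A\cap X|+m\,\mathcal D(A).$$

This is a measure of total mass $m+n$. Let the type of an RCS be the list of integers $\lfloor w(H_{ij})\rfloor$. There are at most $(m+n+1)^K$ types.

Fix a type and a pair $(i,j)$. As the RCS ranges over the type, its cuts $H_{ij}$ form a nested family of parallel halfspaces, with weights in a single interval $[a,a+1)$. Let the slab $S_{ij}$ be their union minus their intersection.

- *The slab contains no database point.* Two nested cuts that disagreed on such a point would differ in weight by at least $1$.
- *The slab has probability at most $1/m$.* The union and the intersection are monotone limits of sequences of these halfspaces, so $m\,\mathcal D(S_{ij})\le w(S_{ij})\le(a+1)-a=1$.

Let $S$ be the union of the $K$ slabs. A point outside $S$ lies in the same cell for every RCS of the type, and all of $X$ is outside $S$. These RCSs therefore agree on every query outside $S$. Theorem 1 with $\gamma=K/m$ gives (2).

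The passage to (3) is arithmetic. For $M\ge2$, put $b=\sqrt{K\log M/m}$. Then $\min\{1,K/m\}\le\sqrt{K/m}\le\sqrt2\,b$, so

$$\min\left\{1,\ \frac Km+\sqrt{\frac{2K\log M+\log(2/\delta)}{2m}}\right\}\le(\sqrt2+1)\,b+\sqrt{\frac{\log(2/\delta)}m}.\tag{4}$$

Take $M=m+n$, and use $M+1\le M^2$ and $\sqrt2+1\le2\sqrt2$. $\square$

This completes the proof of the main theorem, since (3) is the bound of [1] with its original constants. For large $m$, the leading term of (2) is a quarter of that of (3). The types depend on $\mathcal D$, but they appear only in the analysis, so the learner need not know $\mathcal D$. As in [1], the directions may be chosen using $X$.

If the directions are learned from the sample too, the cuts are no longer nested. For this variant we use the enlarged ghost sample of [6, 8], and we claim no new method.

**Theorem 4.** *Let $\mathcal F$ consist of the $(u_1,\dots,u_d,B)$-RCSs for all $u_1,\dots,u_d\in\mathbb R^D$. With probability at least $1-\delta$,*

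$$\Delta\le2\sqrt{\frac{2d(D+B-2)\log(m+n)}m}+\sqrt{\frac{\log(2/\delta)}m}.$$

The bound in [1] has an additional $+2$ in the first numerator, so it follows from this one.

*Proof.* We first bound the number $N$ of ways to assign any $P=4m+n$ points to cells. Consider one direction $u$. Without changing the assignment, we can move the boundaries off the projected points and then perturb $u$ so that distinct points have distinct projections. The order of the projections is determined by the region containing $u$ in an arrangement of at most $\binom P2$ hyperplanes.

The maximum number $R(h,D)$ of regions formed by $h$ hyperplanes in $\mathbb R^D$ satisfies $R(h,D)\le R(h-1,D)+R(h-1,D-1)$, with $R(0,D)=R(h,0)=1$. By induction it is at most $(h+1)^D$. Given the order, each boundary has at most $P+1$ positions. Hence $N\le(P+1)^{d(2D+B-1)}$.

We have $P+1\le(m+n)^3$, and $2D+B-1\le3(D+B-2)$ when $B\ge2$. When $B=1$, we have $N=1$. In both cases,

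$$\log N\le9d(D+B-2)\log(m+n).\tag{5}$$

Now generate the sample by drawing an $m\times4$ array of independent queries and letting $q_i$ be a uniformly chosen entry of row $i$, independently for each row. Let $A_f$ be the average of $\ell_f$ over the array, and put $W=\sup_f|A_f-\widehat{\mathbb E}\ell_f|$.[^3] The $3m$ unchosen entries have law $\mathcal D$ and are independent of the sample, so

$$\mathbb E\big[A_f-\widehat{\mathbb E}\ell_f\mid q_1,\dots,q_m\big]=\tfrac34\big(\mathbb E\ell_f-\widehat{\mathbb E}\ell_f\big).$$

It follows that $\frac34\Delta\le\mathbb E[W\mid q_1,\dots,q_m]$.

Condition instead on the array. The functions $\ell_f$ have at most $N$ restrictions to it. For each one, $\widehat{\mathbb E}\ell_f$ is an average of $m$ independent $[0,1]$-valued variables and has mean $A_f$. For $\lambda>0$, Jensen's inequality and (1) give

$$\mathbb Ee^{3\lambda\Delta/4}\le\mathbb Ee^{\lambda W}\le2Ne^{\lambda^2/(8m)}.$$

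Markov's inequality with $\lambda=3mt$ yields $\Pr(\Delta>t)\le2Ne^{-9mt^2/8}$. Take $t^2=8\log(2N/\delta)/(9m)$ and apply (5). $\square$

For KD-trees, rounding works again. A split $(i,s)$ sends a point $z$ left when its coordinate $z[i]$ is at most $s$. A tree of depth at most $\eta$ has at most $2^\eta-1$ splits.

The search described in [1, Section 4.1] visits the query's side of a split first. It then visits the other side if $|q[i]-s|$ is less than the smallest distance found so far, taken to be $\infty$ if no point has been examined. The cost model in the same section uses $\mathrm{dist}(q,X)$ in place of that distance. The next theorem holds for either rule, and also for search without backtracking.

**Theorem 5.** *Let $\mathcal F$ be the class of KD-trees of depth at most $\eta$ in $\mathbb R^D$. With probability at least $1-\delta$,*

$$\Delta\le2\sqrt{\frac{(2^{\eta+1}-2)\log\big(D(3m+n)\big)}m}+\sqrt{\frac{\log(2/\delta)}m}.$$

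*Proof.* The search uses the value $s$ of a split only through the $2n+1$ tests

$$q[i]\le s,\qquad q[i]-\mathrm{dist}(q,x)<s,\qquad q[i]+\mathrm{dist}(q,x)\le s\qquad(x\in X).$$

Indeed, $|q[i]-s|<\mathrm{dist}(q,x)$ exactly when the second test passes and the third fails. Let $A_r(i,s)$ be the set of queries passing the $r$th test. It grows with $s$. Give the split the weight

$$w(i,s)=|\{x\in X:x[i]\le s\}|+m\sum_{r=1}^{2n+1}\mathcal D\big(A_r(i,s)\big).$$

Label each of the $K=2^\eta-1$ possible split positions in the tree with $(i,\lfloor w(i,s)\rfloor)$, or leave it blank if it has no split. The type of the tree is this labeling. With $M=D(3m+n)$, the number of choices per position is at most

$$1+D\big((2n+1)m+n+1\big)\le M^2.$$

So there are at most $M^{2K}$ types.

Fix a type and a nonblank position, and let $s$ range over the split values that occur there. Every term of $w(i,s)$ is nondecreasing in $s$, and any two of these weights differ by less than $1$. Hence all these splits divide $X$ in the same way. Taking monotone limits as in Theorem 3, we also get

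$$m\sum_r\mathcal D\Big(\bigcup_sA_r(i,s)\setminus\bigcap_sA_r(i,s)\Big)\le1.$$

Thus all trees of the type have the same shape and the same leaf contents. Outside one set of queries of probability at most $K/m$, they also agree on every test at every node, so their searches proceed identically. Apply Theorem 1 with $N=M^{2K}$ and $\gamma=K/m$, followed by (4). $\square$

## 5 Conclusion

The main generalization bound of Cayton and Dasgupta follows from one rounding, Hoeffding's inequality and a union bound. The quantity $m+n$, which counts points in their proof, becomes the total mass of a measure that is fixed before sampling. The argument needs only that each boundary move through a nested family of sets, which is why it also covers backtracking search in KD-trees. We do not know an equally simple rounding for learned directions. Bracket-like families for general halfspaces exist [13], but constructing them takes considerably more geometry.

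## Footnotes

[^1]: The proofs of Theorems 4 and 5 in [1] are deferred to a full version, which we have not seen.

[^2]: Here is the standard proof. For $Z\in[0,1]$, let $\psi(\lambda)=\log\mathbb Ee^{\lambda(Z-\mathbb EZ)}$. Then $\psi(0)=\psi'(0)=0$. Also $\psi''(\lambda)$ is the variance of $Z$ under the law reweighted by $e^{\lambda Z}$, so it is at most $1/4$. Hence $\psi(\lambda)\le\lambda^2/8$, and independence gives (1). Markov's inequality with $\lambda=\pm4mt$ gives the tail bounds.

[^3]: The costs are jointly Borel in the query and the finitely many parameters of an RCS, so these suprema are measurable in the completed probability space. Theorems 1, 3 and 5 do not need this fact, since their proofs use only finitely many events.
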